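\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\whm}{\widehat{m}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}

\title{Leave-One-Out Cross-Validation for\\ Suboptimal Support Vector Machine\\ in Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \emph{leave-one-out} (LOO) cross-validation for the kernel Support Vector Machine when its optimality conditions are relaxed by the two tolerances of Karasuyama and Takeuchi. In kernel ridge regression, one matrix inversion gives all $n$ LOO predictions. We show that a canonical suboptimal SVM can be validated at essentially the same cost. Once it is trained, all its LOO margins, clipped to $[-1,1]$, can be computed in $\tO(n^\omega+n\kappa^{\omega+1/2})$ operations, where $n^\omega$ is the cost of matrix multiplication and $1/\kappa$ is the product of the tolerances. The bound holds for every data set and every kernel. The regularization parameter and the required accuracy enter only through logarithms. For fixed tolerances, we also compute the LOO error along the \emph{entire regularization path} in $\tO(n^{\omega+1/2})$ operations, which is subcubic, and we add training points online in $\tO(n^2)$ amortized operations each. An exponent below $\omega$ in the first bound would give a faster algorithm for triangle detection.
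\end{abstract}

\section{Introduction}

Solution path algorithms for the Support Vector Machine (SVM) are mainly tools for model selection. The regularization path \citep{Hastie04} lists the candidate classifiers. The decremental path \citep{CP01} removes one training point, and thereby gives the \emph{leave-one-out} (LOO) error of a candidate. In both cases the hope is that many related problems can be solved for about the price of one.

For kernel ridge regression this hope is justified. All $n$ LOO predictions follow from one matrix inversion, and a new point is added by a rank-one update. For the SVM the linear system depends on the active set, which is unstable. The regularization path can have exponentially many breakpoints \citep{GJM12}, and removing one point can change the status of a constant fraction of the others. Solving the LOO problems separately by a Newton-type method takes at least $n$ inversions.

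\citet{KT11} proposed to relax the optimality conditions by two tolerances, one for the margins and one for the box constraints. In their experiments this shortened the path considerably, while the test error hardly changed even at tolerance $0.5$. They did not bound the total cost. In this paper we prove that the same two tolerances remove the obstacle to fast cross-validation. We single out one of their suboptimal solutions, the \emph{central solution}, which is determined by the training set alone. For fixed tolerances it has the following properties, with no assumption on the data or the kernel.

\begin{itemize}
\item First, all $n$ clipped LOO margins of a trained model can be computed to accuracy $\delta$ in $\tO(n^\omega)$ operations (Theorem~\ref{thm:loo}). The dependence on $1/\delta$ and on the regularization parameter $C$ is polylogarithmic. With $\omega=2.372$, the bound remains valid for tolerances as small as $n^{-0.23}$.

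\item Second, the LOO error for all $C$ in a given interval, and a value of $C$ that globally minimizes it, can be computed from scratch in $\tO(n^{\omega+1/2})$ operations (Theorem~\ref{thm:path}). Only points whose LOO margin is within $\delta$ of zero may be miscounted.

\item Third, inserting a training point costs $\tO(n^2)$ operations and changes the status of $O(\log^2 n)$ points, both amortized (Theorem~\ref{thm:inc}).
\end{itemize}

We also give two lower bounds. One deletion can force a number of active set changes inversely proportional to the product of the tolerances, so neither tolerance can be dropped from our stability estimate (Theorem~\ref{thm:changes}). Moreover, computing the LOO margins is at least as hard as detecting a triangle in a graph (Theorem~\ref{thm:triangle}).

We know of no earlier worst-case bound of this strength for the hinge loss or a smoothing of it. The classical shortcuts bound the LOO error from above, or assume that the support vectors do not change \citep{Joachims00,VC00}. Approximate LOO formulas are justified under distributional assumptions \citep{RM20,Bellec26}, and their error cannot be reduced at will. The closest work is that of \citet{WZ22}, who solve all the LOO problems by iterations that share one inverted matrix. We share a matrix too, but we prove that a polylogarithmic number of passes with it always suffices. For the regularization path, \citet{Giesen12} control the objective value, and \citet{Shibagaki15} certify the validation error by lower bounds computed from separately trained models.

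Several of our tools come from the optimization literature. Lazy updates of a diagonal scaling are standard in interior point methods \citep{Karmarkar84,CLS19}. They have been combined with sketching \citep{BLSS20} and used for dynamic flow problems \citep{BLS23}. Our inner loop adapts the path-following scheme and analysis of \citet{DN24}. Our outer loop is analyzed by relative smoothness \citep{LFN18}.

\section{Leave-One-Out for Support Vector Machine}

This section defines the classifier to be validated and the model of computation.

\subsection{Support Vector Machine with Tolerances}

Let $(x_i,y_i)$, $i=1,\dots,n$, be training points with $y_i\in\{-1,+1\}$. Let $K$ be a positive semidefinite kernel and $Q_{ij}=y_iy_jK(x_i,x_j)$. The dual problem of the SVM with a bias term is
\[
\max_\alpha\ -\tfrac12\alpha^\top Q\alpha+\one^\top\alpha
\qquad\text{s.t.}\quad y^\top\alpha=0,\quad 0\le\alpha_i\le C ,
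\]
and the classifier is $f(x)=\sum_i\alpha_iy_iK(x,x_i)+\alpha_0$. We write $a=\alpha/C$ and $m_i=y_if(x_i)$.

Fix tolerances $\eps,\tau\in(0,1]$. Following \citet{KT11}, we call a solution \emph{suboptimal} if $y^\top a=0$ and the points have a partition $(\cO,\cM,\cI)$ such that
\begin{equation}\label{eq:kkt}
\begin{aligned}
i\in\cO&\ \Rightarrow\ m_i\ge1-\eps, && a_i\in[-\tau,0],\\
i\in\cM&\ \Rightarrow\ |m_i-1|\le\eps, && a_i\in[-\tau,1+\tau],\\
i\in\cI&\ \Rightarrow\ m_i\le1+\eps, && a_i\in[1,1+\tau].
\end{aligned}
\end{equation}
In their notation, $\eps_1=\eps$ and $\eps_2=\tau C$. Their experiments also scale $\eps_2$ with $C$. The limit $\eps=\tau=0$ gives the exact optimality conditions.

\subsection{Central Solution}

Many solutions satisfy (\ref{eq:kkt}). If we deleted a point and accepted any of them, the result could still depend on the deleted point, and cross-validation would be invalid. We therefore fix a learning rule. Let $\mu=\eps\tau/2$, $J=(-\tau,1+\tau)$, $H=CQ/\mu$, and
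\begin{gather*}
b(t)=-\log\frac{t+\tau}{\tau}-\log\frac{1+\tau-t}{1+\tau},\qquad t\in J,\\
F(a)=\tfrac12a^\top Ha-\one^\top a/\mu+\sum_jb(a_j).
\end{gather*}
We call $t+\tau$ and $1+\tau-t$ the \emph{slacks} of $t$. Note that $b(0)=0$, $|b'(0)|\le1/\mu$, and $b''\ge1/2$.

Put $V=\{u: y^\top u=0\}$ and $\Omega=V\cap J^n$, so that $0\in\Omega$. We write $v\equiv w$ if $v-w$ is a multiple of $y$. The \emph{central solution} $a^*$ is the unique minimizer of $F$ on $\Omega$. Its bias is defined by $\nabla F(a^*)=-\alpha_0y/\mu$, that is,
\begin{equation}\label{eq:center}
m_j=1-\mu b'(a_j^*),\qquad j=1,\dots,n.
\end{equation}

\begin{thm}\label{thm:central}
The central solution satisfies (\ref{eq:kkt}) for every partition with $a_j^*\le0$ on $\cO$, $a_j^*\in[-\tau/2,1+\tau/2]$ on $\cM$, and $a_j^*\ge1$ on $\cI$.
\end{thm}

\begin{proof}
We have $b'<0$ on $(-\tau,0]$, $b'>0$ on $[1,1+\tau)$, and $\mu|b'|\le2\mu/\tau=\eps$ on $[-\tau/2,1+\tau/2]$. Now apply (\ref{eq:center}).
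\end{proof}

In the primal problem, this rule replaces the hinge loss by $\ell(m)=\max_{t\in J}\{t(1-m)-\mu b(t)\}$. This loss is convex and differentiable with $\ell'(0)<0$. It is therefore classification-calibrated for every choice of the tolerances \citep{BJM06}.

For $n\ge2$, let $a^{(i)}$ be the central solution of the data without point $i$, extended by $a^{(i)}_i=0$. Let $f^{(i)}$ be its classifier. The \emph{LOO margin} is $\whm_i=y_if^{(i)}(x_i)$. The LOO error depends only on the signs of these margins. We compute them clipped to $[-B,B]$ for a chosen $B\ge1$, and we put
\[
\kappa=\frac{B}{\eps\tau}.
\]

\subsection{Model of Computation}

We count arithmetic operations, comparisons and square roots of real numbers, and we regard kernel values as input. Let $\omega\in(2,3]$ be any exponent such that $n\times n$ matrices can be multiplied, and hence inverted, in $O(n^\omega)$ operations. One may take $\omega=2.372$ \citep{Alman25}.

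Let $\delta\in(0,1)$ be the required accuracy. Let $\Lambda\ge2$ be an upper bound on $n$, $\kappa$, $1/\delta$ and $C\max_iK(x_i,x_i)$, and let $L=\log_2\Lambda$. We write $\poly$ for $\Lambda^{O(1)}$, and $\tO$ hides a factor $L^{O(1)}$. In particular, $\|H\|\le\poly$. \emph{High probability} means $1-\Lambda^{-c}$ for any chosen constant $c$. A vector $a\in J^n$ is \emph{tame} if $\max_jb''(a_j)\le\poly$.

\section{Leave-One-Out Algorithm}

We first express a deletion as a perturbation of one linear coefficient. Such a perturbation can move every dual variable, but it changes the curvature $b''$ appreciably in only $O(\kappa)$ of them. Our algorithm finds these few variables and treats them exactly. All the others are handled by one matrix, which is common to the $n$ problems.

\subsection{Deletion as Perturbed Problem}

For $g\in\RR^n$, let $G(a)=F(a)+g^\top a$ and let $a^g$ be the minimizer of $G$ on $\Omega$. We write $D_\phi(s,t)=\phi(s)-\phi(t)-\ip{\nabla\phi(t)}{s-t}$ for the Bregman divergence of a function $\phi$. On $J$ we use the metric
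\[
d(s,t)=|\sigma(s)-\sigma(t)|,\qquad\sigma(t)=\log\frac{t+\tau}{1+\tau-t},
\]
and its truncation $\bar d=\min\{d,1\}$.

\begin{lem}\label{lem:barrier}
\begin{enumerate}
\item[(i)] Between $t$ and $s$, each slack changes by a factor of at most $e^{d(s,t)}$. Hence $b''(s)\le e^{2d(s,t)}b''(t)$.
\item[(ii)] $D_b(s,t)\ge\bar d(s,t)^2/12$.
\item[(iii)] If $a\in\Omega$ and $\ip{\nabla F(a)+g}{a}\le\frac\tau5(a^\top\nabla^2F(a)a)^{1/2}$, then
\[
a^\top Ha+\tau\sum_j\sqrt{b''(a_j)}\le9n/\mu+4\|g\|_1 .
\]
In particular, $a^g$ is tame whenever $\|g\|_1\le\poly$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $e^{u_1},e^{u_2}$ be the ratios of the slacks of $s$ to those of $t$. The two slacks move in opposite directions, so $d(s,t)=|u_1|+|u_2|$. This gives (i). Next,
\begin{equation}\label{eq:Db}
D_b(s,t)=\sum_{l=1,2}(e^{u_l}-1-u_l),
\end{equation}
and $e^u-1-u\ge\min\{|u|,1\}^2/3$. This gives (ii).

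For (iii), call the quantity to be bounded $Y$. We have
\[
tb'(t)+2=\frac{\tau}{t+\tau}+\frac{1+\tau}{1+\tau-t}\ge\tau\sqrt{b''(t)}
\]
and $|a_j|\le2$. So the left side of the hypothesis is at least $Y-2n-2n/\mu-2\|g\|_1$. Its right side is at most $(1+Y)/2$.
\end{proof}

Since $\nabla G(a^g)\equiv0$, part (ii) shows that every $z\in\Omega$ satisfies
\begin{equation}\label{eq:sparse}
\sum_j\bar d(z_j,a_j^g)^2\le12\,\bigl(G(z)-G(a^g)\bigr).
\end{equation}
The kernel matrix does not appear in this estimate.

The full effect of a deletion can still be large. \citet{CP01} stop their decremental path as soon as the sign of the LOO margin is known. In the same spirit, we only compare $\whm_i$ with a threshold $\theta\in[-B,B]$. With $e_i$ the $i$-th unit vector, define
\[
g^{i,\theta}=\Bigl(\frac{1-\theta}{\mu}-b'(0)\Bigr)e_i,
\qquad\|g^{i,\theta}\|_1\le\frac{2+|\theta|}{\mu}=O(\kappa).
\]

\begin{lem}\label{lem:test}
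Let $g=g^{i,\theta}$ and $s=a_i^g$. Then $s$ has the sign of $\theta-\whm_i$. Moreover,
\[
\|a^g-a^{(i)}\|_2^2\le4|\theta-\whm_i|/\mu
\quad\text{and}\quad
|\theta-\whm_i|\le\Gamma|s|,
\]
where $\Gamma\le\poly$ is a number that depends only on $\Lambda$.
\end{lem}

\begin{proof}
The optimality conditions give $\nabla F(a^g)\equiv-g$ and
$\nabla F(a^{(i)})\equiv((\whm_i-1)/\mu+b'(0))e_i$. Put $u=a^g-a^{(i)}$ and $\gamma=(\theta-\whm_i)/\mu$. Then
\begin{equation}\label{eq:diff}
\nabla F(a^g)-\nabla F(a^{(i)})\equiv\gamma e_i .
\end{equation}
The inner product of (\ref{eq:diff}) with $u$ gives $\gamma s\ge\|u\|_2^2/2$. Since $|s|\le2$, the first inequality follows.

Both points are tame and $b''$ is convex, so $\|\nabla^2F\|\le\poly$ on the segment between them. The inner product of (\ref{eq:diff}) with $e_i-y_iy_je_j\in V$, for any $j\ne i$, now gives $|\gamma|\le\poly\cdot\|u\|_2$. Hence $\gamma^2\le\poly\cdot\gamma s$. This proves the remaining claims when $\gamma\ne0$. If $\gamma=0$, then $u=0$ and $s=0$.
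\end{proof}

\subsection{Local Update}

Let $\rho=1/200$. Given \emph{anchors} $\bar a\in J^n$, define the \emph{zones} and the weights
\[
Z_j=\{t:d(t,\bar a_j)\le\rho\},\qquad h_j=e^{2\rho}b''(\bar a_j).
\]
On $Z_j$ we have $b''\le h_j\le e^{4\rho}b''$. For a positive definite matrix $W$, put
\[
P_W=W^{-1}-\frac{W^{-1}yy^\top W^{-1}}{y^\top W^{-1}y}.
\]
Thus $P_Ww$ is the unique $u\in V$ with $Wu\equiv w$. The common matrix is $P=P_{H+\diag(h)}$.

\begin{thm}\label{thm:local}
Suppose that $\bar a$ is tame, $P$ is given, and $\|g\|_1,1/\xi\le\poly$. Let $a^0\in\Omega$ satisfy $d(a_j^0,\bar a_j)\le\rho/2$ for all $j$ and $G(a^0)-G(a^g)\le\Delta$, where $\Delta\ge1$. Put $k=\min\{n,\Delta\}$. Then a point of $\Omega$ within Euclidean distance $\xi$ of $a^g$ can be computed by $O(L)$ products of $H$ or $P$ with a vector, together with either
\begin{enumerate}
\item[(a)] $\tO(\sqrt\Delta\,(nk+k^\omega))$ further operations, deterministically and without knowing $\Delta$; or
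\item[(b)] $\tO(n+\sqrt\Delta\,k^\omega)$ further operations, with high probability, after $\tO(n^2)$ preprocessing that uses only $P$, $h$ and $\Delta$.
\end{enumerate}
\end{thm}

The number of dense products does not depend on $\Delta$. To achieve this, we replace $b$ by a quadratic inside each zone and keep its true curvature outside. The resulting model is close enough to $G$ that minimizing it $O(L)$ times suffices. By (\ref{eq:sparse}), each Newton system of the model differs from the common one in only $O(k)$ diagonal entries. Appendix~\ref{app:local} gives the proof.

\subsection{Algorithm and Computational Complexity}

The input is a trained solution $\tilde a\in\Omega$ with $F(\tilde a)\le F(a^*)+1$. We take $\Gamma\ge1$ in Lemma~\ref{lem:test} and put $\xi=\delta/(2\Gamma)$.

\begin{description}
\item[step1] Set $\bar a=\tilde a$ and compute $P$. Give each point the interval $[-B,B]$.
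\item[step2] For each unfinished $i$, let $\theta$ be the midpoint of its interval. Apply Theorem~\ref{thm:local} with $g=g^{i,\theta}$ and $a^0=\tilde a$, and let $\tilde s$ be the $i$-th coordinate of the result. Advance these runs together, so that their matrix-vector products form matrix-matrix products.
\item[step3] If $|\tilde s|\le\xi$ or the interval is shorter than $\delta$, output $\theta$ for point $i$. Otherwise keep the lower half of the interval if $\tilde s>0$ and the upper half if $\tilde s<0$. Return to step2.
\end{description}

\begin{thm}\label{thm:loo}
For every data set, kernel and $C>0$, the algorithm computes all the LOO margins, clipped to $[-B,B]$, to accuracy $\delta$. It succeeds with high probability in
\[
\tO\bigl(n^\omega+n\kappa^{\omega+1/2}\bigr)
\]
operations, or deterministically with $\tO(n^2\kappa^{3/2})$ additional operations. Within the same bounds we can compute $a^{(i)}$ to accuracy $\delta$ for every $i$ with $|\whm_i|\le B$.
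\end{thm}

\begin{proof}
We have $D_b(\tilde a_j,a_j^*)\le1$. By (\ref{eq:Db}), each slack of $\tilde a_j$ is at least $e^{-2}$ times that of $a_j^*$, so $\tilde a$ is tame. In every run,
\[
G(\tilde a)-G(a^g)\le1+g^\top(\tilde a-a^g)\le1+3\|g\|_1=O(\kappa).
\]
Hence Theorem~\ref{thm:local} applies with $\Delta=O(\kappa)$.

If $|\tilde s|\le\xi$, then $|\theta-\whm_i|\le2\Gamma\xi=\delta$ by Lemma~\ref{lem:test}. Otherwise $\tilde s$ has the sign of $\theta-\whm_i$, and the retained half contains the clipped margin. There are $O(L)$ passes. Each uses $O(L)$ matrix multiplications and $n$ times the further cost in Theorem~\ref{thm:local}.

For the last claim, replace $\delta$ by $\mu\delta^2/16$ and use the first inequality of Lemma~\ref{lem:test}.
\end{proof}

The first term dominates when $\kappa\le n^{(\omega-1)/(\omega+1/2)}$. For $B=1$ and $\eps=\tau$, this allows $\eps\ge n^{-0.23}$ with $\omega=2.372$, and $\eps\ge n^{-2/7}$ with classical multiplication.

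\section{Analysis}

We now apply the local update to the regularization path and to incremental learning, and then examine its limits.

\subsection{Entire Leave-One-Out Path}

Let $C$ range over $[C_{\min},C_{\max}]$. Take $B=1$, define $\Lambda$ with $C=C_{\max}$, and let it also bound $C_{\max}/C_{\min}$. The number of LOO errors lies between
\[
E_-(C)=\#\{i:\whm_i(C)<-\delta\}
\quad\text{and}\quad
E_+(C)=\#\{i:\whm_i(C)\le\delta\}.
\]

\begin{thm}\label{thm:path}
From the data alone, in $\tO(\sqrt{n\kappa}\,(n^\omega+n\kappa^{\omega+1/2}))$ operations and with high probability, we can compute
\begin{enumerate}
\item[(i)] piecewise polynomials $\tilde s_1,\dots,\tilde s_n$, each with $\tO(\sqrt{n\kappa})$ pieces of degree $O(L)$, such that $-\tilde s_i(C)$ has the sign of $\whm_i(C)$ for all $i$ and $C$ with $|\whm_i(C)|>\delta$;
\item[(ii)] a parameter $\widehat C$ with $E_-(\widehat C)\le\min_CE_+(C)$.
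\end{enumerate}
For fixed tolerances, $\tO(n^{\omega+1/2})$ operations suffice deterministically.
\end{thm}

We do not follow the $n$ LOO paths themselves. Instead we interpolate the test value $s$ of Lemma~\ref{lem:test}. It is analytic in $C$ on discs whose relative radius does not depend on the kernel matrix (Appendix~\ref{app:path}).

\subsection{Incremental and Decremental Learning}

Start from one training point and perform $N\le\Lambda$ updates online. Each update inserts a new point or deletes an old one, and the training set always has between $1$ and $n$ points. Let $f_t$ be the central classifier after $t$ updates.

\begin{thm}\label{thm:inc}
Suppose that either (a) all updates are insertions, in which case we take $B=1$, or (b) $|f_t(x_j)|\le B$ for all $t$ and all points $x_j$ in the sequence. Then a deterministic algorithm maintains the central solution to accuracy $\delta$, together with a partition for which the central solution satisfies (\ref{eq:kkt}). Amortized over the updates, it uses $\tO(\kappa n^2)$ operations and moves $O(\kappa\log^2(N+1))$ points between $\cO$, $\cM$ and $\cI$.
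\end{thm}

Case (a) needs no assumption on the data or their order. For fixed tolerances, it matches the rank-one update of kernel ridge regression up to logarithms. The proof, in Appendix~\ref{app:inc}, uses an exponent $\omega\le5/2$.

\subsection{Lower Bounds}

Our bounds rest on the fact that a deletion with a bounded LOO margin substantially affects only $O(\kappa)$ points. No other choice of suboptimal solutions does better in terms of the partition.

\begin{thm}\label{thm:changes}
Let $\eps,\tau\le0.1$ and let $k$ be an integer with $2\le k\le1/(2000\,\eps\tau)$. There is a data set of $7k+2$ points, with $C=1$, in which deleting one particular point moves at least $k$ points out of $\cO$. This holds for all suboptimal solutions and partitions before and after the deletion, and all these solutions satisfy $|f(x_j)|\le4$ at every point.
\end{thm}

Decreasing a tolerance only shrinks the set of suboptimal solutions. Hence, if either tolerance is zero, one deletion can force $\Omega(n)$ changes. The next result concerns the term $n^\omega$.

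\begin{thm}\label{thm:triangle}
Fix $\eps$ and $\tau$, and let $B=1$ and $\gamma\ge2$. If the clipped LOO margins can be computed from a trained solution in $\tO(n^\gamma)$ operations, then a triangle in a graph with $N$ vertices can be detected in $N^\gamma\log^{O(1)}N$ operations.
\end{thm}

The best known exponent for triangle detection is that of matrix multiplication. Our reduction adapts the one used by \citet{Musco18} for spectral sums such as the trace of an inverse. Both theorems are proved in Appendix~\ref{app:lower}.

\section{Conclusion}

With tolerances on both the margins and the box, LOO cross-validation and incremental learning for the SVM cost about as much as the standard algorithms for kernel ridge regression, on every data set. Global LOO model selection along the regularization path takes subcubic time.

These results concern the central solution, which is generally not sparse, and they do not cover the exact hinge loss. They are operation counts in exact arithmetic. The constants in the proofs are large, and we have not tested the algorithm experimentally. Whether the LOO error of the exact SVM can be computed in $\tO(n^\omega)$ operations is left open.

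\appendix
\section*{Appendix}

The appendix contains the proofs of Theorems~\ref{thm:local} and \ref{thm:path}--\ref{thm:triangle}.

\section{Proof of Theorem \ref{thm:local}}\label{app:local}

Let $\chi_j$ be the $C^1$ function on $J$ that equals $h_jt^2/2$ on $Z_j$ and has $\chi_j''=b''$ outside $Z_j$. At the endpoints of $Z_j$ we set $\chi_j''=h_j$. Thus $b''\le\chi_j''\le e^{4\rho}b''$ everywhere. Define
\[
R(z)=\sum_j\bigl(\chi_j(z_j)-b(z_j)\bigr),\qquad\Psi=G+R .
\]
Comparing second derivatives gives $0\le D_R\le D_\Psi/2$. The function $\chi_j'-b'$ is constant on each side of $Z_j$, and $|b'|\le\sqrt{b''}$. Hence $|\chi_j'-b'|\le2h_j+\sqrt{h_j}$, and $\|\nabla R\|_1\le\poly$ on all of $J^n$.

The algorithm works in rounds, the first of which starts at $a^0$. A round that starts at $a$ approximately minimizes over $\Omega$ the convex function
\[
U(z)=G(z)+D_R(z,a)=\Psi(z)-R(a)-\ip{\nabla R(a)}{z-a}.
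\]
We have $U\ge G$ and $U(a)=G(a)$. Put $v=\nabla U(a)=\nabla G(a)$ and
\begin{gather*}
W(z)=H+\diag(\chi_j''(z_j)),\qquad P_z=P_{W(z)},\\
\|u\|_z=(u^\top W(z)u)^{1/2},\qquad
\|w\|_z^*=(w^\top P_zw)^{1/2}=\max_{u\in V,\ \|u\|_z\le1}w^\top u .
\end{gather*}
Starting from $z=a$ and $t=1$, the round repeats
\begin{equation}\label{eq:inner}
t\leftarrow\max\Bigl\{0,\ t-\frac{0.009}{\|v\|_z^*}\Bigr\},\qquad
z\leftarrow z-P_z\bigl(\nabla U(z)-tv\bigr),
\end{equation}
with $t\leftarrow0$ if $\|v\|_z^*=0$. Once $t=0$, it performs $O(L)$ further iterations and returns $a^+=z$.

\subsection{Inner Iterations}

\begin{lem}\label{lem:inner}
Suppose that $a$ is tame and $G(a)\le G(a^g)+\Delta$. The iterates of (\ref{eq:inner}) stay in $\Omega$, and $U(z)$ never increases. After $O(\sqrt{\Delta L}+L)$ iterations we have $t=0$ and $\|\nabla U(z)\|_z^*\le0.001$. Each further iteration divides this norm by at least $10$.
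\end{lem}

\begin{proof}
Write $U_t(z)=U(z)-tv^\top z$. Suppose that $\lambda=\|\nabla U_t(z)\|_z^*\le0.01$, and let $u=-P_z\nabla U_t(z)$. Then $\|u\|_z=\lambda$, so $|u_j|\sqrt{b''(z_j)}\le0.01$. Every slack therefore changes by at most $1\%$ on the segment from $z$ to $z+u$. Since $e^{4\rho}<1.021$, each point $z'$ of this segment satisfies
\[
0.95\,W(z)\preceq W(z')\preceq1.05\,W(z).
\]
We also have $\nabla U_t(z+u)\equiv\int_0^1(W(z+su)-W(z))u\,ds$. Consequently,
\begin{equation}\label{eq:newton}
\|\nabla U_t(z+u)\|_{z+u}^*\le\frac{0.05\lambda}{\sqrt{0.95}}\le\frac\lambda{10},
\qquad
U_t(z+u)\le U_t(z)-0.475\lambda^2 .
\end{equation}

Initially $\nabla U_1(a)=0$. The change of $t$ adds at most $0.009$ to $\|\nabla U_t(z)\|_z^*$. By (\ref{eq:newton}) and induction, this norm is at most $0.001$ after every iteration. For iterations that end with $t=0$, the claimed decreases now follow from (\ref{eq:newton}).

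Consider an iteration that changes $t$ to $t'>0$, and put $q=(t-t')/t'$. Its step $u$ satisfies
\[
v^\top u=-v^\top P_z\nabla U_t(z)-(t-t')(\|v\|_z^*)^2\le-0.008\|v\|_z^* .
\]
Since $U_{t'}$ does not increase,
\[
U(z+u)-U(z)\le t'v^\top u\le-0.008\cdot0.009/q .
\]
The total decrease of $U$ is at most $\Delta$, so $\sum1/q=O(\Delta)$ over these iterations.

Each of them starts with $t>0.009/\|v\|_z^*\ge1/\poly$, because $\|v\|_z^*\le\sqrt2\|v\|_2$ and $a$ is tame. Omitting the last one, we get $\sum\log(1+q)=O(L)$. Thus $O(L)$ iterations have $q\ge1$. The others have $\sum q=O(L)$, and by the Cauchy--Schwarz inequality their number is at most $(\sum q\cdot\sum1/q)^{1/2}=O(\sqrt{\Delta L})$.
\end{proof}

\subsection{Number of Rounds}

By Lemma~\ref{lem:inner}, we can ensure $\|\nabla U(a^+)\|_{a^+}^*\le\eta$ for any prescribed $\eta=1/\poly$. Take $\eta\le\tau/10$. Since
\[
\nabla U(a^+)=\nabla F(a^+)+\bigl(g+\nabla R(a^+)-\nabla R(a)\bigr),
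\]
Lemma~\ref{lem:barrier}(iii) shows that $a^+$ is tame, with a bound independent of the round and of $\eta$. Also $G(a^+)\le U(a^+)\le G(a)$. Hence Lemma~\ref{lem:inner} applies in every round.

Using $\nabla\Psi(a^g)\equiv\nabla R(a^g)$ and the three-point identity for Bregman divergences, we obtain
\begin{align*}
\ip{\nabla U(a^+)}{a^+-a^g}
&=D_\Psi(a^g,a^+)+D_\Psi(a^+,a^g)\\
&\quad-D_R(a^+,a^g)-D_R(a^g,a)+D_R(a^+,a)\\
&\ge D_\Psi(a^g,a^+)-\tfrac12D_\Psi(a^g,a).
\end{align*}
The left side is at most $\eta\|a^+-a^g\|_{a^+}\le\eta\cdot\poly$. At the start,
\[
D_\Psi(a^g,a^0)\le2D_G(a^g,a^0)\le2\ip{\nabla G(a^0)}{a^0-a^g}\le\poly .
\]
Finally, $D_\Psi(a^g,a)\ge\|a^g-a\|_2^2/4$. For a small enough $\eta=1/\poly$, accuracy $\xi$ is therefore reached after $O(L)$ rounds. These contain $\tO(\sqrt\Delta)$ iterations in total.

\subsection{Cost of an Iteration}

Let $S=S(z)=\{j:z_j\notin Z_j\}$. Every iterate satisfies $G(z)\le U(z)\le G(a^g)+\Delta$. Applying (\ref{eq:sparse}) to both $z$ and $a^0$ gives
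\begin{equation}\label{eq:energy}
\sum_j\bar d(z_j,a_j^0)^2\le\min\{n,48\Delta\}=O(k).
\end{equation}
Each $j\in S$ has $d(z_j,a_j^0)>\rho/2$. Hence $|S|=O(k)$.

At the start of a round we put $c=g-\one/\mu-\nabla R(a)$ and compute $Ha$, $Pv$, $Pc$, $v^\top Pv$ and $S(a)$. The vector $\nu$ with $\nu_j=\chi_j'(z_j)-h_jz_j$ is supported on $S$, and
\[
\nabla U(z)=(H+\diag(h))z+\nu+c,\qquad P\nabla U(z)=z+P\nu+Pc .
\]
Let $E=\diag(b''(z_j)-h_j)_{j\in S}$. The Woodbury identity gives
\begin{equation}\label{eq:wood}
P_zw=Pw-P_{:,S}\,E\,(I+P_{S,S}E)^{-1}(Pw)_S .
\end{equation}
The inverse exists. Indeed, if $(I+P_{S,S}E)r=0$, then $u=-P_{:,S}Er\in V$ has $u_S=r$ and $W(z)u\equiv0$, which forces $u=0$.

It follows that the next iterate has the form
\begin{equation}\label{eq:implicit}
-Pc+tPv+P_{:,S}\,r .
\end{equation}
Given $S$ and $z_S$, formula (\ref{eq:wood}) yields $\|v\|_z^*$, the new $t$, and $r$ in $O(k^\omega)$ operations. One coordinate of (\ref{eq:implicit}) then costs $O(k)$. Evaluating all the coordinates gives the next $S$, and this proves (a).

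\subsection{Finding the Index Set by Sketching}

For (b), we keep the iterates in the form (\ref{eq:implicit}). We expand only the last iterate of each round, by one more product with $P$. It remains to find $S$. We use signed hashing with bit tests \citep{CCF02,CM03}.

Let $\beta_j=\sqrt{h_j}\,(z_j-a_j^0)$. If $j\in S$, one slack of $z_j$ differs from that of $a_j^0$ by a factor of at least $e^{\rho/4}$. Hence $|\beta_j|\ge c_0:=1-e^{-\rho/4}$. On $Z_j$ we have $\sigma'\ge\sqrt{b''}\ge e^{-2\rho}\sqrt{h_j}$. Together with (\ref{eq:energy}), this gives $\sum_{j\notin S}\beta_j^2=O(k)$.

Assign each index independently a random sign and one of $\lceil c_1kL\rceil$ buckets, where $c_1$ is a large constant. For each bucket, each binary digit of the indices, and each value of that digit, record the signed sum of the corresponding $\beta_j$.

Fix $j\in S$. With probability at least $3/4$, no other element of $S$ shares its bucket. The indices outside $S$ contribute to each sum of this bucket a term with second moment $O(1/(c_1L))$. By Chebyshev's inequality and a union bound, all these $O(L)$ terms are below $c_0/2$ in absolute value with probability at least $3/4$. When both events occur, we recover $j$ by choosing, for each digit, the value whose sum is larger in absolute value. Thus $O(L)$ independent copies give, with high probability, a list of $\tO(k)$ indices that contains $S$. We check each listed index exactly by (\ref{eq:implicit}).

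The sums form a linear map $\Pi$ with $\tO(k)$ rows and $\tO(1)$ nonzero entries per column. We precompute $\Pi\,\diag(\sqrt h)P$ in $\tO(n^2)$ operations. In each round we apply $\Pi\,\diag(\sqrt h)$ to $a^0$, $Pc$ and $Pv$ in $\tO(n)$ operations. Computing $\Pi\beta$ and checking the list then costs $\tO(k^2)$ per iteration.

Until the first failure, the iterates are those of the deterministic algorithm, which do not depend on $\Pi$. A union bound over this fixed sequence completes the proof. \qed

\section{Proof of Theorem \ref{thm:path}}\label{app:path}

Let $\zeta_0=\sqrt{\mu/n}/100$.

\begin{lem}\label{lem:analytic}
Fix $C_0>0$ and $g$ with $\|g\|_1\le2/\mu$. Let $a=a^g$, $H$ and $W=\nabla^2F(a)$ refer to $C=C_0$. The function $u(\zeta)=a^g(C_0(1+\zeta))-a$ extends holomorphically to $|\zeta|<\zeta_0$, and $\|u(\zeta)\|_W\le1/10$ there.
\end{lem}

\begin{proof}
We extend $\|u\|_W=(u^\top Wu)^{1/2}$ and $\|u\|_H$ to complex vectors as Hermitian forms. The optimality condition at $C_0(1+\zeta)$ is the fixed point equation
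\[
u=-P_W\bigl(\zeta H(a+u)+r(u)\bigr),\quad
r_j(u)=b'(a_j+u_j)-b'(a_j)-b''(a_j)u_j .
\]
Since $W=H+\diag(b''(a_j))$, we have
\[
\|P_WHw\|_W\le\|w\|_H,\qquad\|P_Ww\|_W^2\le\sum_j|w_j|^2/b''(a_j).
\]
On the complex ball $\|u\|_W\le1/10$, each $|u_j|$ is at most one tenth of either slack of $a_j$. Hence
\[
|b''(a_j+u_j)-b''(a_j)|\le(0.9^{-2}-1)\,b''(a_j)\le b''(a_j)/4 .
\]
The fixed point map is therefore Lipschitz on this ball with constant $|\zeta|+1/4\le1/2$. By Lemma~\ref{lem:barrier}(iii), its value at $0$ has norm at most
\begin{equation}\label{eq:small}
|\zeta|\,\|a\|_H\le\zeta_0\sqrt{17n/\mu}\le1/20 .
\end{equation}
So it is a contraction of the ball into itself. Its iterates from $0$ are holomorphic in $\zeta$ and converge uniformly. For real $\zeta$ the limit is real and gives a stationary point in $\Omega$, which is the minimizer.
\end{proof}

Let $s_i(C)$ be the $i$-th coordinate of $a^g(C)$ for $g=g^{i,0}$, and put $\delta'=\delta/\Gamma$. By Lemma~\ref{lem:test}, $-s_i$ has the sign of $\whm_i$, and $|s_i|>\delta'$ whenever $|\whm_i|>\delta$. For (i), it suffices to approximate each $s_i$ uniformly within $\delta'/3$.

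Cover the range of $C$ by $\tO(\sqrt{n\kappa})$ consecutive pieces of the form $[C_0,C_0(1+\zeta_0/10)]$. On each piece, interpolate $s_i$ at $p$ equally spaced nodes. By Lemma~\ref{lem:analytic}, $|s_i|\le3$ on the disc $|\zeta|<\zeta_0$. Hermite's remainder formula on the circle $|\zeta|=0.9\zeta_0$ bounds the interpolation error by $4\cdot8^{-p}$. Errors in the node values are amplified by at most $2^p$. Hence $p=O(L)$ nodes, with values of accuracy $1/\poly$, suffice.

The $n$ values at one node are obtained by step1 and one pass of step2, provided that a trained solution is available. Let $a$ be the central solution at $C_0$. For $C=C_0(1+\zeta)$ in the piece, convexity, Lemma~\ref{lem:analytic} with $g=0$, and (\ref{eq:small}) give
\[
F_C(a)-\min_\Omega F_C\le-\zeta\,a^\top Hu(\zeta)\le1/200 .
\]
Since $a$ is tame, a $1/\poly$-approximation of $a$ in $\Omega$ is a valid trained solution at every node of the piece. One more use of Theorem~\ref{thm:local}, with $g=0$, gives such an approximation for the next piece.

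For the first piece we start from $\bar a=a^0=0$. Since $b(t)\ge b'(0)t\ge-2/\mu$,
\begin{equation}\label{eq:range}
0\le F(0)-F(a^*)=-F(a^*)\le4n/\mu .
\end{equation}
Theorem~\ref{thm:local}(a) therefore trains the first solution in $\tO(\sqrt{n\kappa}\,n^\omega)$ operations. This proves (i) within the stated bounds.

For (ii), let $E(C)=\#\{i:\tilde s_i(C)>0\}$, so that $E_-\le E$. Cut the last piece off at $C_{\max}$. By Cauchy's estimate, each piece has an equally spaced grid of $\poly$ points on whose cells every $s_i$ varies by at most $\delta'/3$. For any $C$, the nearest grid point $C'$ then has $E(C')\le E_+(C)$. Hence we may take $\widehat C$ to be a minimizer of $E$ on the grid.

The sign changes of a polynomial of degree $O(L)$ on such a grid can be found in $\tO(1)$ operations. Indeed, each finite difference is monotone on the $O(L)$ runs where the next difference has constant sign, so we can use binary search from the highest difference downward. Sorting the sign changes of the $n$ polynomials and sweeping through them gives $\widehat C$ in $\tO(n)$ operations per piece. \qed

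\section{Proof of Theorem \ref{thm:inc}}\label{app:inc}

For the analysis, define $F$ on all the points that ever occur. Let $a^t$ be the central solution after $t$ updates, extended by zeros. We claim that there are numbers $0=w_0\le\dots\le w_N=O(\kappa N)$ such that
\begin{equation}\label{eq:clock}
D_F(a^s,a^t)\le w_t-w_s\qquad(s<t).
\end{equation}

In case (a), take $w_t=-F(a^t)$. The point $a^s$ is feasible at time $t$, so (\ref{eq:clock}) holds with equality. The bound on $w_N$ is (\ref{eq:range}).

In case (b), after subtracting a multiple of $y$, the gradient $\nabla F(a^t)$ vanishes at the points present at time $t$. At any other point it equals $(y_jf_t(x_j)-1)/\mu+b'(0)$, which is at most $(B+2)/\mu$ in absolute value. At most $t-s$ points are present at exactly one of the times $s$ and $t$. Hence
\[
D_F(a^s,a^t)\le\ip{\nabla F(a^s)-\nabla F(a^t)}{a^s-a^t}\le2(B+2)(t-s)/\mu ,
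\]
and we take $w_t=2(B+2)t/\mu$.

\paragraph{The algorithm.}
For the current training set we store anchors $\bar a$, the inverse of $H+\diag(h)$, and a point $\tilde a\in\Omega$ within $1/\poly$ of $a^t$. Since $a^t$ is tame, we can fix this accuracy once so that $d(\tilde a_j,a_j^t)\le\rho/8$ and $F(\tilde a)\le F(a^t)+1$. Between updates we keep $d(\tilde a_j,\bar a_j)\le\rho/2$. The anchors are thus tame, uniformly in $t$.

For an insertion, we append a coordinate with value and anchor $0$ and apply Theorem~\ref{thm:local}(a) with $g=0$. By (\ref{eq:clock}), it applies with $\Delta=1+w_t-w_{t-1}$.

For the deletion of point $i$, we have $|\whm_i|\le B$. We run the bisection of Theorem~\ref{thm:loo} for this point alone, with the stored anchors and $\Delta=O(\kappa)$. It gives a $1/\poly$-approximation of $a^{(i)}$. We project this orthogonally onto $\{a\in V:a_i=0\}$ and drop coordinate $i$. The projection does not increase the error, so the result stays inside the box.

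After either update we \emph{reset} $\bar a_j=\tilde a_j$ for the new point, if any, and for each $j$ with $d(\tilde a_j,\bar a_j)>\rho/2$. We put $j$ in $\cO$ if $\bar a_j<-\tau/4$, in $\cI$ if $\bar a_j>1+\tau/4$, and in $\cM$ otherwise. Since $d(a_j^t,\bar a_j)\le\rho$, Lemma~\ref{lem:barrier}(i) shows that this partition meets the conditions of Theorem~\ref{thm:central}. A point changes its set only at a reset.

\paragraph{The number of resets.}
We use the dyadic decomposition of Rademacher and Menshov. Let $\ell=\lceil\log_2N\rceil+1$. If point $j$ has consecutive resets at times $s<t$, then $\bar d(a_j^s,a_j^t)\ge\rho/4$. Split $[s,t]$ into at most $2\ell$ dyadic intervals $[s',t']$. The triangle inequality, the Cauchy--Schwarz inequality and Lemma~\ref{lem:barrier}(ii) give
\[
(\rho/4)^2\le24\,\ell\sum_{[s',t']}D_b(a_j^{s'},a_j^{t'}).
\]
Sum over all $j$ and all pairs of consecutive resets. Each pair of a point and a dyadic interval occurs at most once. By (\ref{eq:clock}), the intervals of one length contribute at most $w_N$, and there are at most $\ell$ lengths. The number of resets is therefore $O(N+\ell^2w_N)=O(\kappa N\ell^2)$.

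\paragraph{The cost.}
A reset, or the addition or removal of a coordinate, updates the stored inverse and $P$ in $O(n^2)$ operations. For $\omega\le5/2$ and $k=\min\{n,\Delta\}$, we have $nk+k^\omega\le2n^2\sqrt\Delta$. Each use of Theorem~\ref{thm:local}(a) thus costs $\tO(\Delta n^2)$. The values of $\Delta$ sum to $\tO(\kappa N)$. \qed

\section{Proofs of Theorems \ref{thm:changes} and \ref{thm:triangle}}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:changes}]
We use the linear kernel on $\RR^{k+1}$ with basis $e_0,\dots,e_k$. The data consist of
\begin{itemize}
\item $4k$ positive points and $2k$ negative points at the origin;
\item $k$ positive \emph{probes} $x_j=12\eps\,e_0+\sqrt{\eps/\tau}\,e_j$, $j=1,\dots,k$;
\item two negative points $x_A=e_0/2$ and $x_D=-e_0$.
\end{itemize}
We delete $D$. Consider any suboptimal solution, with $\alpha_D=0$ if $D$ is absent.

If $\alpha_0<1-\eps$, the positive points at the origin are in $\cI$, and
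$y^\top\alpha\ge4k-0.1k-1.1(2k+2)>0$.
If $\alpha_0>1+\eps$, they are in $\cO$, the negative points at the origin are in $\cI$, and
$y^\top\alpha\le1.1k-2k+0.2<0$.
Hence $|\alpha_0-1|\le\eps$.

The weight of $e_0$ and the margins of the probes are
\[
w=-\alpha_A/2+\alpha_D+\Sigma,\qquad
m_j=\alpha_0+12\eps w+(\eps/\tau)\alpha_j,
\]
where $\Sigma=12\eps\sum_{j=1}^k\alpha_j$. From $\alpha_j\ge-\tau$ we get $\Sigma\ge-0.006$ and $w\ge-0.7$. A probe with $\alpha_j>0$ has $m_j\le1+\eps$, and so $\alpha_j\le10.4\tau$. Thus $|\Sigma|\le0.07$ and $w\le1.22$. These bounds give $|f|\le4$ at every data point. They also show that the margins $-\alpha_0-w/2$ of $A$ and $-\alpha_0+w$ of $D$ are below $0.9$. So each of these two points is in $\cI$ when it is present.

Before the deletion, $w\ge-0.55+1-0.07=0.38$. Every probe then has $m_j\ge1+2.5\eps$ and is in $\cO$. After the deletion, $w\le-0.43$. A probe in $\cO$ would then have $m_j\le1-4\eps$, which contradicts (\ref{eq:kkt}).
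\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:triangle}]
Let $A$ be the adjacency matrix of the graph, and assume that $N$ is large. Take $C=1$, two positive points $(v,+)$ and $(v,-)$ for each vertex $v$, and $2N$ negative points. Let $T$ equal
$A\otimes\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$
on the positive points and zero elsewhere. For $|\eta|\le1/(4N)$, the matrix $Q=I+\eta T$ satisfies $Q\succeq I/2$, so it comes from a kernel.

Put $\psi(t)=t+\mu b'(t)$ and define the constant $p^*>1/2$ by $\psi(p^*)=1$. Since $T\one=0$, the central solution is $p^*\one$ for every graph. A trained solution is therefore available.

Delete $i=(v,+)$ and write $z=a^{(i)}$. Then $z_i=0$, $y^\top z=0$, and
\begin{equation}\label{eq:tri}
\psi(z_j)+\eta(Tz)_j+y_j\alpha_0=1\quad(j\ne i),\qquad
\whm_i=\eta(Tz)_i+\alpha_0 .
\end{equation}
By Lemma~\ref{lem:barrier}(iii), all slacks are at least $N^{-O(1)}$. The Jacobian of the system is a matrix between $I/2$ and $N^{O(1)}I$, bordered by $y$, so its inverse has norm $N^{O(1)}$. By implicit differentiation, the first four derivatives of $z$ and $\alpha_0$ in $\eta$ are bounded by $N^{O(1)}$. Let $z^{[r]}$ and $c_r$ be their Taylor coefficients at $\eta=0$.

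\emph{Order 0.} By symmetry, $z^{[0]}$ equals some $p$ on the remaining positive points and some $p'$ on the negative points. We have $(2N-1)p=2Np'$ and $\psi(p)+\psi(p')=2$. Hence $p,p'\to p^*$ and $c_0\to0$ as $N\to\infty$. Put $h=\psi'(p)$, $h'=\psi'(p')$ and $u=Te_i$. Then
\[
Tz^{[0]}=-pu,\qquad u_i=0,\qquad\sum_ju_j=\sum_ju_j^3=0 .
\]

\emph{Order 1.} The solution is $z^{[1]}=(p/h)u$ and $c_1=0$.

\emph{Order 2.} For positive $j\ne i$,
\[
hz_j^{[2]}=-(p/h)(Tu)_j-\tfrac12\psi''(p)(p/h)^2u_j^2-c_2 .
\]
Multiplying by $u_j$ and summing gives
\[
X:=(Tz^{[2]})_i=u^\top z^{[2]}=-\frac p{h^2}(T^3)_{ii}=-\frac{4p}{h^2}(A^3)_{vv}.
\]

\emph{Order 3.} On the negative points, $z_j^{[3]}=c_3/h'$. Sum the third-order terms of (\ref{eq:tri}) over the positive $j\ne i$. Using $y^\top z^{[3]}=0$ and $\one^\top T=0$, we obtain
\[
\bigl(2N-1+2Nh/h'\bigr)c_3=\bigl(1-p\,\psi''(p)/h\bigr)X .
\]
Thus $c_3=O(|X|/N)$.

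The coefficient of $\eta$ in $\whm_i$ is $-pu_i+c_1=0$, and that of $\eta^3$ is $X+c_3$. Therefore
\[
\whm_i(\eta)-\whm_i(-\eta)=2X\bigl(1+O(1/N)\bigr)\eta^3+O\bigl(N^{O(1)}\eta^4\bigr).
\]
If $v$ lies in no triangle, then $X=0$. Otherwise $X$ is below a negative constant. Choose $\eta=N^{-c}$ for a large constant $c$, and $\delta=\eta^4$. Then $|\whm_i(\pm\eta)|<1$, so clipping has no effect, and $L=O(\log N)$. Two LOO computations with $n=4N$ thus identify every vertex that lies in a triangle.
\end{proof}

\end{document}
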